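# Infinitely Many Phase Transitions in Learning and Earning under Price Protection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who offers price protection must refund recent buyers whenever she lowers her price, which makes price experiments expensive. For a horizon of $T$ steps, a protection period of $M$ steps and a fixed number of prices, Feng, Zhu and Jasin showed that the optimal regret is $\tilde\Theta(\sqrt T+\min\{M,T^{2/3}\})$, a rate with three phases. We determine the exact leading constant in the middle phase, for every menu of prices, and find that this phase splits into infinitely many. Let $\alpha_q=2^q/(2^{q+1}-1)$. When $T^{\alpha_{q+1}}\ll M\ll T^{\alpha_q}$, the optimal regret is $(C_q+o(1))M$, where $C_q$ is given by a shortest route that visits the prices $q$ times under an asymmetric distance. Over all menus, the suprema of $C_1,C_2,C_3,C_4$ are $1/4$, $1/e$, $0.608\ldots$ and $2/e$. The transitions accumulate at $M=\sqrt T$, where the hardest menu of $K$ prices has optimal regret asymptotic to $\frac12(1-1/K)^K\sqrt T\log_2\log T$. Our lower bound holds for all randomized policies, and we match it with an algorithm that follows a shortest route under a stop-loss rule. We also show that the two outer phases contain no further transitions.

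## 1. Introduction

A seller who does not know her demand curve has to learn it by changing prices. Many retailers also promise that a customer who sees the price fall shortly after a purchase will get the difference back. The two practices conflict, because each return from a high price to a low one reopens the most recent sales.

Feng, Zhu and Jasin (2022) introduced a model of this conflict with $K$ prices, $T$ time steps and a protection period of $M$ steps. They proved that the optimal regret is $\tilde\Theta(\sqrt{KT}+\min\{M,K^{1/3}T^{2/3}\})$. For two prices they obtained the tighter pair of bounds
$$\Omega\big(\sqrt T+\min\{M,T^{2/3}\}\big)\qquad\text{and}\qquad O\big(\sqrt T+\min\{M\log\log T,\,T^{2/3}\}\big).$$
To our knowledge these are the best available bounds for the model. They describe three phases, separated at $M=\sqrt T$ and $M=T^{2/3}$. Feng et al. contrast this with bandits under a switching budget, which have many phases.

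This paper asks exactly how far those bounds can be improved, and the answer changes the picture of the middle phase. For the prices $1/2$ and $1$ and $M=T^\alpha$, the optimal regret is asymptotic to
$$\tfrac14M\ \text{ if }\ \tfrac8{15}<\alpha<\tfrac23,\qquad \tfrac12M\ \text{ if }\ \tfrac{32}{63}<\alpha<\tfrac8{15},\qquad \tfrac34M\ \text{ if }\ \tfrac{128}{255}<\alpha<\tfrac{32}{63},$$
and so on without end.

### 1.1. Main Contributions

1. **A lower bound with the exact constant.** For every menu we define constants $C_1\le C_2\le\cdots$ through a routing problem. When $M\ll T^{\alpha_q}$, every policy has worst-case regret at least $(1-o(1))C_qM$ (Theorem 1). The main tool is a pathwise inequality that bounds refunds from below by the length of a route.

2. **A matching algorithm.** Our algorithm has regret at most $C_qM+O(T^{\alpha_{q+1}})$, with no logarithmic factor (Theorem 2). This locates each transition to within a constant factor in $M$.

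3. **The phase diagram.** For $M\ll\sqrt T/\log\log T$, the optimal regret is asymptotic to the optimal regret without protection. For $M\gg T^{2/3}$, it is asymptotic to the optimal regret with lifetime protection. In between we give an explicit asymptotic formula, except within constant factors of the thresholds (Theorem 3). In particular, the factor $\log\log T$ of Feng et al. cannot be removed at $M=\sqrt T$.

4. **Closed forms.** We solve the routing problem for two prices and find the worst case over all menus (Proposition 2). Table 1 gives a summary.

| Protection period | Optimal regret | Constant for $\{1/2,1\}$ | Supremum over menus |
|---|---|---|---|
| $T^{4/7}\ll M\ll T^{2/3}$ | $\sim C_1M$ | $1/4$ | $1/4$ |
| $T^{8/15}\ll M\ll T^{4/7}$ | $\sim C_2M$ | $1/4$ | $1/e$ |
| $T^{16/31}\ll M\ll T^{8/15}$ | $\sim C_3M$ | $1/2$ | $0.608\ldots$ |
| $T^{32/63}\ll M\ll T^{16/31}$ | $\sim C_4M$ | $1/2$ | $2/e$ |
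| $\vdots$ | $\vdots$ | $\vdots$ | $\vdots$ |
| $M\sim\sqrt T$ | $\sim\gamma\sqrt T\log_2\log T$ | $1/8$ | $1/(2e)$ |

*Table 1. Leading constants of the optimal regret.*

### 1.2. Related Work

**Pricing When Price Changes Are Costly:** Our model is that of Feng et al. (2022), and section numbers cited below refer to their arXiv version. We borrow two devices from their lower bound. One is to use demands bounded away from zero. The other is to change measure only on the first few observations of a price, which they credit to Slivkins (2019). Feldman et al. (2016) and Koren et al. (2017) study patient buyers with adversarial valuations. Chen (2021) and Salem et al. (2021) forbid moves in one direction altogether. These works concern rates and do not identify leading constants.

**Bandits with Limited Adaptivity:** Schedules of the form $t_j\propto\sqrt{t_{j-1}}$ appear in Cesa-Bianchi et al. (2013), Perchet et al. (2016) and Gao et al. (2019). The numbers $\alpha_q$ are the regret exponents of batched bandits found in the last two papers.

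The closest work technically is Simchi-Levi and Xu (2023). They show that under a hard budget on switching costs, the regret exponent jumps through the values $\alpha_q$. They also connect the problem to shortest Hamiltonian paths, and the idea of sweeping the actions back and forth is taken from them. Their bounds do not imply ours, for two reasons. First, a hard budget controls the largest cost over all instances and sample paths, whereas we must bound the expected cost on one instance. Second, a refund is not a function of two consecutive prices: a markdown after a short stay is almost free.

**Bandits with Switching Costs:** A fixed switching cost does not affect the leading term of the regret on a fixed stochastic instance (Agrawal et al. 1988). Against an adversary it raises the regret to $\tilde\Theta(T^{2/3})$ (Dekel et al. 2014). In our setting the cost of a markdown grows with $T$ and is itself the leading term.

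## 2. Problem Formulation

### 2.1. Notations

We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$, and $\log$ is the natural logarithm. Limits are taken as $T\to\infty$, with the menu fixed and $M$ depending on $T$. We write $f\ll g$ if $f/g\to0$ and $f\sim g$ if $f/g\to1$. Constants in $O(\cdot)$ may depend on the menu unless stated otherwise.

### 2.2. Model

**Model Primitives:** The seller has a menu $P=\{p_1<\dots<p_K\}\subset(0,1]$ with $K\ge2$. An *instance* assigns to each price an unknown demand distribution on $[0,1]$. At step $t\in[T]$ she posts a price $x_t=p_{i_t}$, chosen by a possibly randomized non-anticipatory policy $\pi$. She then observes an independent demand $D_t$ from that price's distribution.

The *gross sales* of step $t$ are $X_t=x_tD_t$. Let $\lambda_k\le p_k$ be their mean at price $p_k$. Put $\lambda^*=\max_k\lambda_k$ and $\Delta_k=\lambda^*-\lambda_k$. We think of each price's observations as read in order from an i.i.d. stack drawn in advance.

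**Price Protection Guarantee:** For an integer $0\le M\le T$, the buyers of step $t$ finally pay
$$m_t=\min\{x_s:\ t\le s\le\min\{t+M,T\}\}$$
per unit. The case $M=0$ is no protection, and $M=T$ is lifetime protection.

**Objective:** The regret and the optimal regret are
$$\texttt{Regret}(\pi)=T\lambda^*-\mathbb E\sum_{t=1}^Tm_tD_t,\qquad R^*(T,M)=\inf_\pi\ \sup_{\text{instances}}\texttt{Regret}(\pi).$$
Refunds are determined by past prices and demands, so they carry no extra information. Hence $R^*(T,M)$ is nondecreasing in $M$.

### 2.3. Markdown Distance and Tours

The *markdown distance* from price $x$ to price $y$ is the relative size of the price cut:
$$d(x,y)=(1-y/x)^+.$$
It satisfies the triangle inequality, because it is the increasing subadditive function $1-e^{-u}$ of $u=(\log x-\log y)^+$. Let $d_0=\min_{k\ge2}d(p_k,p_{k-1})>0$. Then $\texttt{Regret}(\pi)=\mathbb E\sum_tL_t$, where
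$$L_t=\Delta_{i_t}+d(x_t,m_t)X_t\ \ge\ d(x_t,m_t)\,(\Delta_{i_t}+X_t).\tag{1}$$
We call $\sum_t\Delta_{i_t}$ the *learning loss*. The rest of $\sum_t L_t$ is the total refund.

The *length* of a sequence of prices is the sum of $d$ over consecutive entries. Passing to a subsequence cannot increase the length. For $S\subseteq P$, a *$q$-tour of $S$* consists of $q$ orderings of $S$ written one after another, followed by the single entry $\min S$. Let $W_q(S)$ be the least length of a $q$-tour of $S$, and define
$$C_q=C_q(P)=\max_{h\in[K]}\ p_h\,W_q(\{p_h,\dots,p_K\}).$$
The factor $p_h$ is the highest revenue at which the prices $p_h,\dots,p_K$ can be tied.

We will use the bounds
$$\lceil q/2\rceil\,d(\max S,\min S)\le W_q(S)\le q.\tag{2}$$
For the first, pick $\max S$ from the odd-numbered orderings, and $\min S$ from the even-numbered orderings and the final entry. For the second, make every ordering ascending.

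Deleting the first ordering shows that $W_{q+1}\ge W_q$. Deleting the first two shows that $W_{q+2}\ge W_q+d(\max S,\min S)$. Concatenating tours shows that $W_{q+q'}\le W_q+W_{q'}$. So $C_q$ is nondecreasing and $C_{q+2}>C_q>0$. By Fekete's lemma and (2), the limit
$$\gamma=\gamma(P)=\lim_{q\to\infty}C_q/q$$
exists and is positive.

## 3. The Case of Two Prices

Alternating the orderings $(p_1,p_2)$ and $(p_2,p_1)$ attains the lower bound in (2). Thus $C_{2n-1}=C_{2n}=n\,p_1(1-p_1/p_2)$. Theorem 1 below with $q=2n-1$ and Theorem 2 with $q=2n$ give the following.

**Corollary 1.** *Let $K=2$ and fix $n\ge1$. If $T^{\alpha_{2n+1}}\ll M\ll T^{\alpha_{2n-1}}$, then*
$$R^*(T,M)\sim n\,p_1(1-p_1/p_2)\,M.$$

Here is the intuition. A price that has been observed $N$ times may be better than it looks by about $N^{-1/2}$. A seller who aims for regret $O(M)$ therefore cannot stay away from it for much more than $M\sqrt N$ steps. She can first collect $o(M)$ observations of both prices at negligible cost. She can then post the low price until about time $M^{3/2}$, the high price until about $M^{7/4}$, and the low price again until about $M^{15/8}$.

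If $T\ll M^{15/8}$, that is, $M\gg T^{8/15}$, one costly markdown suffices. If $T\gg M^{15/8}$, she has to try the high price once more. She then pays for a second markdown whenever the low price is slightly better.

## 4. General Menus

### 4.1. Lower Bound

Recall that $\alpha_q=1/(2-2^{-q})$.

**Theorem 1.** *For every menu $P$ and every $\epsilon\in(0,1)$ there is $c>0$ with the following property. If $M\ge1$, $1\le q\le\log_2\log T-4$ and $qM\le cT^{\alpha_q}$, then*
$$R^*(T,M)\ge(1-\epsilon)\,C_qM.$$

The constant comes from the following deterministic inequality. Its proof is in Appendix A.

**Proposition 1.** *Let $M\ge1$ and $S\subseteq P$, and let $I_1,\dots,I_{q+1}\subseteq[T]$ be disjoint intervals in increasing order. Suppose a price sequence posts each price of $S$ at least $6qM/d_0$ times in each of $I_1,\dots,I_q$. Suppose it also posts $\min S$ at least that many times in $I_{q+1}$. Then*
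$$\sum_{t=1}^Td(x_t,m_t)\ge M\,W_q(S).$$

*Proof Sketch of Theorem 1.* The complete proof is in Appendix B. Take the set $S$ that attains $C_q$. Give all its prices mean gross sales just below $\min S$, with a tiny advantage for the lowest price. We choose times $t_0<\dots<t_q$ so that $t_{j-1}$ observations of a price cannot rule out its being better by a margin that matters by time $t_j$. With probability close to one, a good policy then posts every price of $S$ many times in every interval $(t_{j-1},t_j]$. It also posts $\min S$ many times after $t_q$. Proposition 1 and (1) give the bound. ∎

**Remark 1 (Why No Constant Is Lost).** A policy may interleave prices, spread a markdown over several steps, or pass through prices outside $S$. Proposition 1 handles all of these at once. It splits time into the $M$ residue classes modulo $M$, and along each class the refunds are at least an ordinary movement cost. The work is to show that a class with small cost cannot miss any of the required visits.

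### 4.2. Algorithm: Stop-Loss on a Tour (SLOT)

Theorem 1 says that an optimal policy has little freedom in the order of its visits. So SLOT fixes the order early and adapts only the durations. A *visit* is a run of steps at one price. A visit in phase $j$ that lasts $N$ steps and collects total gross sales $G$ receives the *score* $(G-a_j)/N$. We write $\ell_j$ for the highest score of phase $j$, which serves as an estimate of $\lambda^*$.

> **Algorithm 1 (SLOT).**
>
> **Input:** menu $P$, horizon $T$, number of phases $q$.
>
> **Initialization:** $B=T^{\alpha_{q+1}}$; $\ a_j=\lceil2^{j-q}B^{1-2^{-j-1}}\rceil$ for $0\le j\le q$; $\ b_j=2a_j^2/a_{j-1}$ for $j\in[q]$.
>
> **Phase 0:** Visit each price for $a_0^2$ steps. Let $S=\{p\in P:p\ge\ell_0-\log(T)/a_0\}$, and compute a shortest $q$-tour of $S$.
>
> **Phase $j=1,\dots,q$:** Visit the prices of $S$ following the $j$-th ordering of the tour. End each visit as soon as $N=a_j^2$ or $N\ell_{j-1}-G\ge b_j$.
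>
> **Commitment:** Post the price with the highest score in phase $q$ for the remaining time.
>
> The algorithm stops after step $T$, whichever phase it is in.

### 4.3. Regret Analysis and Design Rationale

**Theorem 2.** *Let $T\ge10^4$, $0\le M\le T^{2/3}$ and $1\le q\le\log_2\log T$. On every instance,*
$$\texttt{Regret}(\text{SLOT})\le C_qM+O\big(K^2T^{\alpha_{q+1}}\big),$$
*where the implied constant is universal.*

*Proof Sketch.* The complete proof is in Appendix C. The stop-loss rule limits the expected learning loss of a visit to $O(Kb_j)$. The best price falls behind $\ell_{j-1}$ only slowly, so its visit lasts long enough to estimate $\lambda^*$ to within $O(K/a_j)$. The budgets $b_j$ grow geometrically and sum to $O(B)$. A markdown from $x$ to $y$ returns at most a fraction $d(x,y)$ of the gross sales of the last $M$ steps. Up to lower-order terms, those sales are at most $M\min S$. ∎

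**Remark 2 (Why a Stop-Loss Rule).** Phased elimination needs confidence intervals widened by a logarithmic factor, because a wrong elimination is permanent. That factor would blur the thresholds $T^{\alpha_q}$. SLOT never eliminates a price of $S$. It can afford this because the refunds of the full tour must be paid on the hardest instance anyway.

### 4.4. Phase Transitions and Discussions

**Theorem 3.** *Fix a menu $P$.*

1. *If $M\ll\sqrt T/\log\log T$, then $R^*(T,M)\sim R^*(T,0)=\Theta(\sqrt T)$.*
2. *If $\sqrt T/\log\log T\ll M\le T^{1/2+o(1)}$, then*
$$R^*(T,M)\sim\gamma\,M\log_2\frac{\log T}{\log(e+M/\sqrt T)}.$$
3. *If $q\ge1$ is fixed and $T^{\alpha_{q+1}}\ll M\ll T^{\alpha_q}$, then $R^*(T,M)\sim C_qM$.*
4. *If $M\gg T^{2/3}$, then $R^*(T,M)\sim R^*(T,T)=\Theta(T^{2/3})$.*

Parts 2 and 3 follow from Theorems 1 and 2. Parts 1 and 4 are proved by simulating a near-optimal policy for a different protection period. The proofs are in Appendix D.

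Since $C_{q+2}>C_q$, every menu has infinitely many transitions. The theorems of Feng et al. are consistent with this, since their three phases describe the rate up to logarithmic factors. However, the informal statement in their Section 3.4 that the optimal regret stays $\Theta(\sqrt T)$ for $M<\sqrt T$ holds only for $M=O(\sqrt T/\log\log T)$.

We next evaluate the constants. The proof is in Appendix E.

**Proposition 2.**

1. *For every menu, $C_1=\max_hp_h(1-p_h/p_K)$.*
2. *For even $q$, the maximum of $C_q$ over menus of $K$ prices is $\frac q2(1-1/K)^K$. The maximum of $\gamma$ is $\frac12(1-1/K)^K$. Both are attained by $p_k=(1-1/K)^{K-k}$.*
3. *Over all finite menus,*
$$\sup_PC_q(P)=\max_{0<x\le1}\ x\Big(\lfloor q/2\rfloor\log\tfrac1x+(q\bmod2)(1-x)\Big).$$

**Remark 3 (The Order of Exploration).** The algorithm LEAP++ of Feng et al. sweeps the prices upward in every phase. This avoids refunds within a phase, but it need not give a shortest tour. For two prices and even $q$, it is twice as long as necessary. Sweeping up and down alternately is not always optimal either. For three prices, the tour
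$$(p_1,p_2,p_3),\ (p_3,p_1,p_2),\ (p_2,p_3,p_1),\ p_1$$
attains the lower bound in (2) and is strictly shorter than both patterns.

## 5. Conclusion

In the middle phase, the cost of learning under price protection is to first order the refund bill of a shortest tour through the menu. The exponent of $M$ determines how many passes the tour must make, and this produces infinitely many phase transitions.

Our results are asymptotic and concern a fixed menu, and the later steps of the staircase appear only at very long horizons. We have not determined the leading constant when $M$ is within a constant factor of a threshold, nor evaluated the constants of $R^*(T,0)$ and $R^*(T,T)$. The lower bound uses the model's freedom to choose any demand distribution on $[0,1]$, and we have not proved it for demands restricted to $\{0,1\}$.

# Supplementary and Proofs

## Appendix A. Proof of Proposition 1

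Let $\Lambda=\sum_td(x_t,m_t)$, and let $\Lambda_r$ be the part of this sum over $t\equiv r\pmod M$. Suppose for contradiction that $\Lambda<MW_q(S)$. Then some $r\in[M]$ has $\Lambda_r<W_q(S)$. By (2), $\Lambda<qM$ and $\Lambda_r<q$.

Call $x_r,x_{r+M},x_{r+2M},\dots$ the *sampled sequence*. Since $m_u\le x_{u+M}$ whenever $u+M\le T$, its length is at most $\Lambda_r$.

**Claim.** If the sampled sequence does not take the value $p$ during an interval $I$, then $p$ is posted fewer than $6qM/d_0$ times in $I$.

Take $t\in I$ with $x_t=p$. Then $t\not\equiv r$, so there is $u\equiv r$ with $u<t<u+M$. For all but at most $2M$ such $t$, both $u$ and $u+M$ lie in $I$. In that case $x_u\ne p$ and $x_{u+M}\ne p$, so one of the following holds.

**Case 1. $x_{u+M}<p$.** Then $d(x_t,m_t)\ge d_0$. This happens for at most $\Lambda/d_0$ values of $t$.

**Case 2. $x_u>p$.** Then $m_u\le p$, so $d(x_u,m_u)\ge d_0$. This happens for at most $\Lambda_r/d_0$ values of $u$, and hence for at most $M\Lambda_r/d_0$ values of $t$.

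**Case 3. $x_u<p<x_{u+M}$.** Between any two such upward crossings of $p$, the sampled sequence makes a downward move, of length at least $d_0$. So this happens for at most $1+\Lambda_r/d_0$ values of $u$, and hence for at most $M(1+\Lambda_r/d_0)$ values of $t$.

The total is less than $3M+3qM/d_0\le6qM/d_0$, which proves the claim.

By the claim and the hypothesis, the sampled sequence takes every value of $S$ in each of $I_1,\dots,I_q$, and takes the value $\min S$ in $I_{q+1}$. It therefore contains a $q$-tour of $S$ as a subsequence. This gives $\Lambda_r\ge W_q(S)$, a contradiction. ∎

## Appendix B. Proof of Theorem 1

Set
$$\delta=\frac{\epsilon}{10K},\qquad \eta=\min\Big\{\frac{\epsilon p_1}4,\ \min_{k\ge2}(p_k-p_{k-1})\Big\},\qquad c=\min\Big\{\frac{\eta\delta^2}{192},\ \frac{d_0}{24}\Big\}.$$
Let $R=qM$. By (2), $C_qM\le R$. So it suffices to consider a policy $\pi$ whose regret is at most $R$ on every instance. Let $S=\{p_h,\dots,p_K\}$ attain the maximum that defines $C_q$.

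**Step 1. Time Scales.** Let $B=(T/8)^{\alpha_q}$. Since $\alpha_q\le2/3$, we have $B\ge T^{\alpha_q}/4$. The hypothesis $R\le cT^{\alpha_q}$ then gives
$$R\le\eta\delta^2B/48,\qquad 6qM/d_0\le B.\tag{3}$$
For $0\le j\le q$, let $\tau_j=16^{q-j}B^{2-2^{-j}}$ and $t_j=\lceil\tau_j\rceil\le2\tau_j$.

The hypothesis on $q$ says that $2\le2^q\le(\log T)/16$. So $T\ge e^{32}$ and $\log B\ge\frac13\log T$, and therefore $B^{2^{-q}}\ge e^{16/3}>128$. Direct calculation gives $\tau_j/\tau_{j-1}=B^{2^{-j}}/16\ge8$ and $\tau_j/\sqrt{\tau_{j-1}}=4^{q-j-1}B$. Hence, for $j\in[q]$,
$$t_0\ge B,\qquad t_j\ge4t_{j-1},\qquad \frac{t_j}{\sqrt{t_{j-1}}}\ge\frac{4^{q-j}B}6,\qquad t_q\le\frac T4.\tag{4}$$
For $j\in[q]$ define
$$\delta_j=2^{j-q}\delta,\qquad \xi_j=\frac{\eta\delta_j}{4\sqrt{t_{j-1}}}\le\frac\eta4,\qquad \xi_*=\frac{2R}{\delta T}.$$
By (3), (4) and the identity $4^{q-j}\delta_j^2=\delta^2$,
$$\xi_jt_j\ge\frac{\eta\delta^2B}{24\,\delta_j}\ge\frac{2R}{\delta_j}.\tag{5}$$
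Since $\delta_j\le\delta$ and $t_j\le T$, this also shows that $\xi_j\ge\xi_*$.

**Step 2. Instances.** Let $\lambda=p_h-\eta$. In every instance below, each price $p_k<p_h$ has demand identically $1$, so that $\lambda_k=p_k\le\lambda$. At each price in $S$, gross sales take the two values $\lambda\pm\eta$. These values lie in $[0,p_h]$, so they correspond to demands in $[0,1]$. The mean is $\lambda+z$ when the larger value has probability $\frac12+\frac z{2\eta}$.

In the *base instance*, $\lambda_h=\lambda+\xi_*$ and $\lambda_k=\lambda$ for $k>h$. For $k\ge h$ and $j\in[q]$, *instance $(k,j)$* differs from the base instance only in that $\lambda_k=\lambda+2\xi_j$. In that instance every price other than $p_k$ has gap at least $2\xi_j-\xi_*\ge\xi_j$. We write $\Pr$ and $\Pr^{k,j}$ for the corresponding probabilities.

**Step 3. Every Price Is Revisited at Every Scale.** Let $E_{k,j}$ be the event that $p_k$ is posted fewer than $2t_{j-1}$ times in the first $t_j$ steps. On this event, (4) shows that other prices are posted at least $t_j/2$ times. The expected learning loss in instance $(k,j)$ is at most $R$. So by (5),
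$$\Pr{}^{k,j}(E_{k,j})\le\frac{2R}{\xi_jt_j}\le\delta_j.$$

The event $E_{k,j}$ is determined by the policy's random seed, the stacks of the other prices, and the first $2t_{j-1}$ entries of the stack of $p_k$. Only these last entries have different laws in the two instances. Their Bernoulli parameters $u,v$ lie in $[\frac12,\frac34]$ and differ by at most $\xi_j/\eta$. Using $\texttt{KL}(u\|v)\le(u-v)^2/(v(1-v))$, the total divergence is at most
$$2t_{j-1}\cdot\frac{16}3\cdot\frac{\xi_j^2}{\eta^2}=\frac23\,\delta_j^2.$$
Pinsker's inequality now gives $\Pr(E_{k,j})\le2\delta_j$.

Let $E_*$ be the event that $p_h$ is posted fewer than $T/2$ times in total. In the base instance every other price has gap at least $\xi_*$. Hence $\Pr(E_*)\le2R/(\xi_*T)=\delta$.

**Step 4. Complete the Proof.** In the base instance, none of these events occurs with probability at least $1-4K\delta-\delta\ge1-\epsilon/2$. When none occurs, each price of $S$ is posted at least $t_{j-1}\ge t_0$ times in each interval $(t_{j-1},t_j]$. Also, $p_h$ is posted at least $T/4\ge t_0$ times in $(t_q,T]$. By (3) and (4), $t_0\ge6qM/d_0$. So Proposition 1 gives $\sum_td(x_t,m_t)\ge MW_q(S)$.

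At every step, $\Delta_{i_t}+X_t\ge\lambda-\eta\ge(1-\epsilon/2)p_h$. For $x_t\in S$ this holds because $X_t\ge\lambda-\eta$. For $x_t\notin S$ it holds because $\Delta_{i_t}+X_t=\lambda^*$. By (1), the regret of $\pi$ on the base instance is at least
$$(1-\epsilon/2)^2\,p_hMW_q(S)\ge(1-\epsilon)C_qM.\qquad∎$$

## Appendix C. Proof of Theorem 2

Give each pair of a phase and a price its own infinite i.i.d. stack $X_{j,k,1},X_{j,k,2},\dots$ of gross sales. To bound the learning loss, we may let all phases run to completion and let the commitment last $T$ steps, since stopping at time $T$ only removes nonnegative terms. The set $S$ has the form $\{p_h,\dots,p_K\}$, and it is nonempty because $\ell_0\le p_K$.

**Step 1. Parameters.** Let $\tilde a_j=2^{j-q}B^{1-2^{-j-1}}$. These numbers increase with $j$, and $\tilde a_0\ge T^{1/4}/\log T\ge1$. So $\tilde a_j\le a_j\le2\tilde a_j$ and $b_j\ge2a_j$. Since $\tilde a_j^2/\tilde a_{j-1}=2^{j-q+1}B$ and $T=B^{2-2^{-q-1}}$,
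$$a_0^2\le B,\qquad\sum_{j=1}^q\frac{a_j^2}{a_{j-1}}\le16B,\qquad\frac T{a_q}\le B.\tag{6}$$

**Step 2. Concentration.** Let $U_j\ge0$ be the least number such that
$$\Big|\sum_{i=1}^n(X_{j,k,i}-\lambda_k)\Big|\le a_j+nU_j\qquad\text{for all }n\ge1\text{ and }k\in[K].\tag{7}$$
Fix $z>0$. By Hoeffding's lemma, $\exp\big(\pm8z\sum_{i\le n}(X_{j,k,i}-\lambda_k)-8z^2n\big)$ is a supermartingale in $n$. Ville's maximal inequality and a union bound give
$$\Pr(U_j>z)\le2Ke^{-8a_jz},\qquad\text{and hence}\qquad\mathbb EU_j\le\frac K{4a_j}.\tag{8}$$
Let $N_{j,k}$ be the duration of the visit to $p_k$ in phase $j$. By (7), its score lies between $\lambda_k-U_j-2a_j/N_{j,k}$ and $\lambda_k+U_j$. In particular, $\ell_j\le\lambda^*+U_j$.

Let $\kappa=\log(T)/a_0$ and $E=\{U_0\le\kappa\}$. By (8), $\Pr(E^c)\le2KT^{-8}$. Since $L_t\le2$, the event $E^c$ contributes $O(K)$ to the regret.

Let $p_{k^*}$ be an optimal price. On $E$ we have $p_{k^*}\ge\lambda^*\ge\ell_0-\kappa$, so $p_{k^*}\in S$. We also have $\lambda^*-\ell_0\le V_0:=U_0+2/a_0$. Therefore
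$$\lambda^*\le\min S+4\kappa\qquad\text{on }E.\tag{9}$$

**Step 3. Accuracy of the Estimates.** Let $j\ge1$ and $p_k\in S$. If $N=N_{j,k}<a_j^2$, the visit was ended by the stop-loss rule. Then (7) gives
$$b_j\le N(\ell_{j-1}-\lambda_k+U_j)+a_j\le N(\Delta_k+U_{j-1}+U_j)+b_j/2.$$
So in all cases
$$\frac1{N_{j,k}}\le\frac1{a_j^2}+\frac{2(\Delta_k+U_{j-1}+U_j)}{b_j}.\tag{10}$$
Apply this to the score of $p_{k^*}$. On $E$ we obtain
$$\lambda^*-\ell_j\le V_j:=U_j+\frac2{a_j}+\frac{2a_{j-1}}{a_j}(U_{j-1}+U_j).$$
By (8), $\mathbb EV_j\le3K/a_j$ for all $0\le j\le q$.

**Step 4. Learning Loss.** One step before a visit of phase $j\ge1$ ends, its shortfall is below $b_j$. By (7),
$$(N_{j,k}-1)(\ell_{j-1}-\lambda_k-U_j)\le b_j+a_j.$$
So on $E$,
$$N_{j,k}\Delta_k\le1+b_j+a_j+a_j^2(U_j+V_{j-1}).\tag{11}$$
The right side has expectation at most $6Ka_j^2/a_{j-1}$.

The committed price has mean at least $\ell_q-U_q$, so on $E$ its gap is at most $U_q+V_q$. By (6), the expected learning loss on $E$ is at most
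$$Ka_0^2+6K^2\sum_{j=1}^q\frac{a_j^2}{a_{j-1}}+\frac{4KT}{a_q}=O(K^2B).$$

**Step 5. Refunds.** Consider the buyers of a step $s\in[t-M,t-1]$, and let $u=\min\{x_s,\dots,x_{t-1}\}$. Posting $x_t$ increases their refund by
$$(u-x_t)^+D_s=d(u,x_t)\,uD_s\le d(x_{t-1},x_t)\,X_s.\tag{12}$$
Define
$$Y=\max_{t\in[T]}\Big|\sum_{s=\max\{1,t-M\}}^{t-1}(X_s-\lambda_{i_s})\Big|.$$
Under any policy, each of these martingale sums is sub-Gaussian with variance proxy $M/4$. So
$$\mathbb EY\le\sqrt{M\log(2T)/2}.\tag{13}$$

The buyers of phase 0 receive at most $Ka_0^2$ in total. By (12), later buyers receive at most $\lambda^*M+Y$ times the length of the price sequence after phase 0. That length is at most $W_q(S)\le q$, because the move to the committed price is no longer than a move to $\min S$. By (9), the total refund on $E$ is at most
$$Ka_0^2+C_qM+4\kappa qM+qY.$$
We have $\kappa\le T^{-1/4}\log^2T$ and $M\le T^{2/3}$. So the last two terms have expectation $O(\sqrt T)=O(B)$. Adding the learning loss proves the theorem. ∎

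## Appendix D. Proof of Theorem 3

### D.1. Parts 2 and 3

Part 3 follows by applying Theorems 1 and 2 with the given $q$ and letting $\epsilon\to0$.

For Part 2, let $g=\log(e+M/\sqrt T)\ge1$ and $Q=\log_2(\log(T)/g)$. Then $Q\le\log_2\log T$ and $Q\to\infty$. We also have $\sqrt T\ll MQ$. This is clear when $M\ge\sqrt T$, and otherwise it follows from $Q=\log_2\log T-O(1)$ and the hypothesis on $M$. We will use
$$2^{-q-2}\le\alpha_q-\tfrac12\le2^{-q-1}.$$

For the upper bound, take $q=\lfloor Q\rfloor$. Then $T^{\alpha_{q+1}}\le\sqrt T\,e^{g}=e\sqrt T+M\ll MQ$. Theorem 2 gives $R^*(T,M)\le(\gamma+o(1))MQ$.

For the lower bound, fix $\epsilon\in(0,1)$ and take $q=\lfloor(1-\epsilon)Q\rfloor$. For large $T$ we have $1\le q\le\log_2\log T-4$. Using $\sqrt T\ge Me^{-g}$ and $g\ge1$, we also have
$$T^{\alpha_q}\ge\sqrt T\exp\big(g\,2^{\epsilon Q}/4\big)\ge M\exp\big(2^{\epsilon Q}/4-1\big)\gg qM.$$
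Theorem 1 gives $R^*(T,M)\ge(1-\epsilon)^2(\gamma-o(1))MQ$. Now let $\epsilon\to0$. ∎

### D.2. Part 1

Theorem 2 with $M=0$ and $q=\lfloor\log_2\log T\rfloor$ gives $R^*(T,0)=O(\sqrt T)$. Instances with gross sales in $\{0,p_1\}$ form a scaled Bernoulli bandit, whose minimax regret is $\Omega(\sqrt T)$ (Auer et al. 2002). So $R^*(T,0)=\Theta(\sqrt T)$. By monotonicity in $M$, it suffices to prove that for $1\le M\le\sqrt T$,
$$R^*(T,M)\le R^*(T,0)+O\big((MT)^{1/3}+M\log\log T\big).\tag{14}$$

**The Policy.** Let $\pi^0$ have worst-case regret at most $R^*(T,0)+1$ without protection. Let $T'=(MT)^{2/3}\le T$ and $q=\lfloor\log_2\log T'\rfloor$. First run phases $0,\dots,q$ of SLOT, with its parameters computed from $T'$ and with $S=P$. Since $2^{-q}\log T'\le2$, the quantities $B$, $a_{q-1}$, $a_q$ and $b_q$ are all $\Theta(\sqrt{T'})$. Since $S$ contains an optimal price, (10) and (11) hold on every sample path.

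Then simulate $\pi^0$ for $T$ rounds, keeping an initially empty queue of observations for each price. When $\pi^0$ asks for $p_k$, give it the next observation in that queue. If the queue is empty, first refill it by posting $p_k$ for $N_{q,k}$ steps. This produces at least $T$ real steps, and we stop after step $T$.

The queues are filled from fresh stacks. So the simulated run, continued to its end, has the law of $\pi^0$ and is independent of the first stage. Let $n_k$ be the number of times it asks for $p_k$.

**Learning Loss.** The second stage posts $p_k$ at most $n_k+N_{q,k}$ times. By (6) and (11), the expected learning loss of the two stages is at most $R^*(T,0)+O(\sqrt{T'})$.

**Refunds.** By (12), each price change causes refunds of at most $M$. The first stage has at most $K(q+1)$ changes. The second has at most $\sum_k\lceil n_k/N_{q,k}\rceil$. By independence, (8) and (10), this has expectation at most
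$$K+\frac T{a_q^2}+\frac2{b_q}\Big(R^*(T,0)+1+T\,\mathbb E[U_{q-1}+U_q]\Big)=O(T/T').$$
Since $MT/T'=\sqrt{T'}=(MT)^{1/3}$, we obtain (14). ∎

### D.3. Part 4

Consider the explore-then-commit policy that posts each price $\lceil T^{2/3}\rceil$ times and then keeps the empirically best one. Gross sales have variance at most $\lambda^*$. So for any protection period, its regret is at most
$$K\lceil T^{2/3}\rceil\lambda^*+2T\sqrt{K\lambda^*/T^{2/3}}=O\big(\sqrt{\lambda^*}\,T^{2/3}\big).\tag{15}$$
Theorem 1 with $q=1$ and monotonicity give $R^*(T,T)=\Omega(T^{2/3})$. So $R^*(T,T)=\Theta(T^{2/3})$, and it suffices to prove that $R^*(T,T)\le R^*(T,M)+o(T^{2/3})$.

Let $\pi$ have worst-case regret at most $R=R^*(T,M)+1=O(T^{2/3})$ for protection period $M$. Call a step $t>M$ a *full markdown* if $x_t<\min\{x_{t-M},\dots,x_{t-1}\}$. Before the first full markdown, lifetime protection and $M$-step protection produce the same refunds.

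**The Policy.** Fix $\theta\in(0,1)$. Let $n=\lceil\theta T^{2/3}\rceil$ and $w=\theta^{-2}T^{-1/3}$. Post each price $n$ times, obtaining empirical means $\hat\lambda_k$. If $\max_k\hat\lambda_k\le\theta$, run explore-then-commit with fresh observations.

Otherwise let $A=\{k:\hat\lambda_k\ge\max_i\hat\lambda_i-w\}$, and simulate $\pi$ as follows.

- When $\pi$ asks for a price in $A$, post it and report the demand.
- When $\pi$ asks for any other price, skip the request without using a real step, and report zero demand.
- Stop the simulation just before its first full markdown, or after its $T$ rounds.

Then hold the last price posted during the simulation (any price in $A$ if there was none). As always, stop after real step $T$.

**The Initial Stage.** The first $Kn$ steps cost $O(\theta T^{2/3})$. Let $Z=\max_k|\hat\lambda_k-\lambda_k|$, so that $\mathbb EZ^2\le K/(4n)$. By Chebyshev's inequality, the event $Z>\theta/2$ contributes $O(\theta^{-3}T^{1/3})$ to the regret. Assume from now on that $Z\le\theta/2$. If explore-then-commit is run, then $\lambda^*\le2\theta$, and by (15) it costs $O(\sqrt\theta\,T^{2/3})$.

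In the other branch, let $\lambda_A=\max_{k\in A}\lambda_k\ge\theta/2$. We always have $\lambda^*-\lambda_A\le2Z$, and an optimal price is left out of $A$ only if $2Z>w$. Hence $\lambda^*-\lambda_A\le4Z^2/w$. So measuring regret against $\lambda_A$ in place of $\lambda^*$ omits at most $KT/(nw)\le K\theta T^{2/3}$ in expectation.

**The Simulation.** Condition on the initial stage. The simulated run, continued to its end, is a run of $\pi$ on the instance with the true demands in $A$ and zero demand elsewhere. That instance has optimal revenue $\lambda_A$.

Let $F$ be the event that this run contains a full markdown. On $F$, applying (1) to the $M$ steps before that markdown gives $\sum_tL_t\ge d_0(\lambda_AM-Y)$. By (13),
$$\Pr(F)\le\frac{R+\mathbb EY}{d_0\lambda_AM}=O\Big(\frac{T^{2/3}}{\theta M}\Big).$$

The real prices form a subsequence of the simulated prices before the first full markdown, followed by repetitions of the last one. Under lifetime protection, deleting steps cannot increase refunds, and the repetitions add none. So the real refunds are at most the $M$-step refunds of the simulated run.

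It remains to bound the learning loss of the holding steps. If $F$ does not occur, there are no more holding steps than skipped requests. Each holding step loses at most $\lambda_A$, which is exactly what $\pi$ loses on a skipped request. If $F$ occurs, each holding step loses at most $w+2Z$. So the conditional regret against $\lambda_A$ is at most $R+\Pr(F)\,T(w+2Z)$.

Since $T\,\mathbb E[w+2Z]=O(\theta^{-2}T^{2/3})$ and $M\le T$, the total regret is at most
$$R^*(T,M)+O\big(\sqrt\theta\,T^{2/3}\big)+O\big(\theta^{-3}T^{4/3}/M\big).$$
For fixed $\theta$, the last term is $o(T^{2/3})$. Letting $\theta\to0$ completes the proof. ∎

## Appendix E. Proof of Proposition 2

Part 1 holds because the ascending ordering attains the lower bound in (2).

**Upper Bounds.** Let $S=\{s_1<\dots<s_k\}$ with $k\ge2$. Put $\rho_i=s_{i-1}/s_i$ and $\sigma=\sum_{i=2}^k(1-\rho_i)$. Alternating ascending and descending orderings gives
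$$W_q(S)\le\lfloor q/2\rfloor\,\sigma+(q\bmod2)(1-s_1/s_k).$$
Since $s_k\le1$ and $\sigma\le\log(s_k/s_1)$, this proves the upper bound in Part 3.

The $k$ numbers $\rho_2,\dots,\rho_k,\sigma$ sum to $k-1$, and $s_1\le\prod_i\rho_i$. By the AM–GM inequality,
$$s_1\sigma\le(1-1/k)^k\le(1-1/K)^K.$$
This proves the upper bound on $C_q$ in Part 2.

**Lower Bounds.** Let $n=K-1$, and take the geometric menu $p_k=\rho^{K-k}$ with $\rho\in(0,1)$. Suppose a $q$-tour of $P$ has $J$ downward moves, which descend $l_1,\dots,l_J$ positions in the menu. Its length is $\sum_i(1-\rho^{l_i})$. Put $H=\sum_il_i$.

The tour ends at the lowest price, so it climbs at most $H$ positions in total and has at most $H$ upward moves. Each ordering contains $n$ price changes. As in (2), the tour also passes from the highest price to the lowest at least $\lceil q/2\rceil$ times. Therefore
$$J+H\ge qn,\qquad H\ge\lceil q/2\rceil\,n.\tag{16}$$

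For Part 2, take $\rho=1-1/K$. The inequality $1-\rho^l\ge(l+1)/(2K)$ holds at $l=1$. It holds at $l=n$ because $(1+1/n)^n\ge2$. By concavity it holds for all $1\le l\le n$. Then (16) gives
$$C_q\ge p_1W_q(P)\ge\rho^{\,n}\,\frac{qn}{2K}=\frac q2\Big(1-\frac1K\Big)^K.$$
Letting $q\to\infty$ through even values gives the statement about $\gamma$. Letting $K\to\infty$ proves Part 3 for even $q$.

Finally, let $q=2m+1$, and let $x$ attain the maximum in Part 3. Both $x\log(1/x)$ and $x(1-x)$ increase below $1/e$ and decrease above $1/2$, so $x\in[1/e,1/2]$. Take $n\ge2$ and $\rho=x^{1/n}$. Define $u,v$ by $u+v=1-\rho$ and $u+nv=1-x$. By concavity, $1-\rho^l\ge u+vl$ for $1\le l\le n$.

As $n\to\infty$, we have $nv\to1-x$ and $nu\to\log(1/x)-(1-x)$. On $[1/e,1/2]$ we have $1-x<\log(1/x)<2(1-x)$. So $0\le u\le v$ for large $n$. By (16), every $q$-tour then has length at least
$$uJ+vH=u(J+H)+(v-u)H\ge mn(u+v)+nv.$$
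The right side tends to $m\log(1/x)+1-x$. Multiplying by $p_1=x$ proves Part 3 for odd $q$. ∎
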